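# The online knapsack problem with incremental capacity and heavy removable items

Claude

*Autonomous unpublished manuscript*

**Abstract** In the online knapsack problem with incremental capacity, the capacity grows by $k$ units in each of $T$ time periods. If accepted items can be removed at no cost and no item weighs more than $k$, a deterministic 3-competitive algorithm is known. If the capacity does not grow, no deterministic algorithm has a constant competitive ratio. We determine what growth is worth when items can be much heavier than the increment. For removable items of weight at most $Wk$ and $m=\min\{T,W\}$, the optimal deterministic competitive ratio is $(1+o(1))\sqrt{2m/\log_2 m}$ as $m\to\infty$, for every $k$. More generally, for every known nondecreasing sequence of integer capacities and unrestricted weights, we determine the optimal deterministic ratio up to a constant factor, and up to a factor $1+o(1)$ as the ratio tends to infinity. For a fixed capacity of at least $T$, this gives $(1+o(1))\,T/\ln T$. In contrast, a randomized algorithm is 6-competitive for all nondecreasing capacities and all weights.

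**Keywords** Online algorithms · Competitive ratio · Removable knapsack · Growing capacity

## 1 Introduction

In this paper, we study a knapsack whose capacity grows over time. In each of $T$ time periods, some requests (items) with weights and values arrive. The online player may accept new requests and remove old ones, but a request that has been rejected or removed never returns. The aim is to maximize the value of the final packing.

The model is due to Thielen, Tiedemann and Westphal (2016), who let the capacity grow by $k$ units per period. They first treat irrevocable decisions, where two requests of weights $k$ and $k+1$ defeat every deterministic algorithm. They therefore limit all weights to $k$. They keep this limit when they allow removal, and obtain a 3-competitive algorithm.

Once removal is allowed, however, the two-request example is harmless. The limit is also restrictive in their application to renewable resources, since it excludes every order that exceeds the supply of one period. This leads to our question: *what competitive ratio can be achieved when removable items may be heavier than the increment?* One might expect a constant, since the player keeps receiving free space. One might also expect slow growth to be as bad as no growth, since the adversary receives the same space. We show that neither is true, and we find the ratio up to a factor $1+o(1)$.

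We use the standard notions of competitive analysis (Borodin and El-Yaniv 1998).

**Definition 1** (*Competitiveness*) A deterministic online algorithm ALG is *$c$-competitive* if $\mathrm{OPT}(\sigma)\le c\cdot\mathrm{ALG}(\sigma)$ for every request sequence $\sigma$, where OPT is the optimal offline value. For a randomized algorithm, $\mathrm{ALG}(\sigma)$ is replaced by its expectation, and $\sigma$ does not depend on the random choices. The *optimal deterministic ratio* is the infimum of all $c$ for which a deterministic $c$-competitive algorithm exists.

### 1.1 Previous work

Without removal, the online knapsack problem admits no competitive algorithm (Marchetti-Spaccamela and Vercellis 1995). Iwama and Taketomi (2002) introduced removal and showed that the golden ratio is the optimal deterministic ratio when values equal weights. Fotakis et al. (2026) refine this case using size bounds and recourse.

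For general values and fixed capacity, removal does not give a constant deterministic ratio (Iwama and Zhang 2003). Constant ratios become possible if weights are bounded by a fraction smaller than $1/2$ of the capacity (Babaioff et al. 2009), if the player has a larger knapsack than the adversary (Iwama and Zhang 2007), or if the player has a larger temporary buffer (Han et al. 2019). Randomization gives ratio 2 (Han et al. 2015).

The closest work is that of Thielen et al. (2016). For removable items of weight at most $k$, they prove the upper bound 3 and, for $k\ge4$, a lower bound of $\sqrt2$. They also propose studying increments that vary over time. We know of no earlier bounds for growing capacity and heavier removable items.

We use three known ideas. Hard instances consisting of one item that fills the knapsack, followed by light items of increasing value, go back to Iwama and Zhang; see also Han et al. (2019). Displacing items only in favor of much more valuable ones is standard (Woeginger 1994; Babaioff et al. 2009). Our randomized algorithm distributes intervals alternately between two solutions, as Fung et al. (2014) do for other classes of interval instances.

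### 1.2 Our contribution

We associate a number $R^*$ with each nondecreasing sequence $C_1,\dots,C_T$ of integer capacities. It measures the difficulty of one simple kind of instance: a request fills the knapsack, and each later request is one unit too heavy to be added. We show that these instances are asymptotically the hardest. For known capacities and unrestricted weights, the optimal deterministic ratio is $\Theta(R^*)$, and it is $(1+o(1))R^*$ as $R^*\to\infty$.

We then evaluate the bounds. For $C_t=kt$ and weights at most $Wk$, the ratio is asymptotic to $\sqrt{2m/\log_2m}$, where $m=\min\{T,W\}\to\infty$. The base of the logarithm comes from an integral equal to $\ln2$. We also find the rate at which the ratio diverges for a large fixed capacity. For an unbounded capacity sequence and unrestricted weights, the ratio stays bounded over all horizons exactly when the capacity always doubles within a bounded number of periods.

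**Table 1** Optimal deterministic ratios with removable items and known capacities

| Capacity | Weights | Ratio | Source |
|---|---|---|---|
| $C_t=kt$, $k\ge4$ | at most $k$ | between $\sqrt2$ and $3$ | Thielen et al. (2016) |
| $C_t=kt$ | at most $Wk$ | $(1+o(1))\sqrt{2m/\log_2m}$ as $m\to\infty$ | Theorem 5 |
| $C_t=C\ge T$ | unrestricted | $(1+o(1))\,T/\ln T$ as $T\to\infty$ | Theorem 6 |
| nondecreasing | unrestricted | $(1+o(1))R^*$ as $R^*\to\infty$ | Theorem 3 |

In all these settings, a random choice among three deterministic algorithms is 6-competitive (Theorem 4). We do not claim that 6 is optimal, and our results do not narrow the gap in the first row.

Section 2 defines the problem. Section 3 proves the lower bound, and Sect. 4 presents the algorithms. Section 5 treats constant increments, Sect. 6 treats other capacity sequences, and Sect. 7 concludes.

## 2 Problem definition

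We are given a horizon $T$ and positive integers $C_1\le\dots\le C_T$, all known to the online player. A request $r=(d_r,v_r,w_r)$ has a period $d_r$, a real value $v_r>0$ and a positive integer weight $w_r$. We assume $w_r\le C_{d_r}$, since other requests cannot be accepted by anyone. The *efficiency* of $r$ is $v_r/w_r$. The total value and weight of a set $S$ are denoted by $v(S)$ and $w(S)$.

In period $t$, the requests with $d_r=t$ are revealed. From these and the current contents of the knapsack, the player keeps a subset of weight at most $C_t$. The profit is the value held after period $T$. An offline player never needs removal. Hence OPT is the largest value of a *feasible* set $O$, that is, a set with
$$w(\{r\in O:d_r\le t\})\le C_t\qquad\text{for all }t.$$
If the requests stop after period $t$, the online profit is at most the value held at that time.

Sort a set $P$ by nonincreasing efficiency. Its *prefix for the bound $x$* is the longest initial segment of weight at most $x$. If $w(P)>x$, the next request is the *split item*. We use two standard facts on the fractional knapsack problem with capacity $x$ (Kellerer et al. 2004). It has an optimal solution with at most one fractional item, and its optimal value is at most that of the prefix together with the split item.

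## 3 A lower bound

Suppose that the knapsack is filled in period $s$. The smallest weight that cannot be added in period $t\ge s$ is
$$\delta^s_t=C_t-C_s+1 .$$
We call a set $I\subseteq\{s+1,\dots,T\}$ *$s$-light* if $\sum_{\tau\in I}\delta^s_\tau\le C_s$.

**Definition 2** (*Ladder*) An *$(R,G)$-ladder for period $s$* is a sequence $1\le g_{s+1}\le\dots\le g_T\le G$ such that
$$\sum_{\tau\in I}g_\tau\le R\,g_t\qquad\text{for all }t>s\text{ and all $s$-light }I\subseteq\{s+1,\dots,t\}.\tag{1}$$
Let $R^*$ be the least $R\ge1$ such that every period has an $(R,R)$-ladder.

A ladder remains a ladder if $R$ or $G$ is increased. The constant sequence 1 is a $(T,1)$-ladder, so $R^*$ exists by compactness.

Informally, $g_t$ is the value for which the player gives up the request that fills the knapsack. Condition (1) says that this value compensates for all offers declined so far.

**Theorem 1** *For unrestricted weights, no deterministic online algorithm has a competitive ratio smaller than $R^*-2$.*

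*Proof* Let ALG be $c$-competitive and fix $s$. We construct a $(c+2,c)$-ladder for $s$. Put $\Phi_s=0$ and, for $t>s$, define
$$g_t=\max\Big\{1,\frac{\Phi_{t-1}}{c+1}\Big\},\qquad \Phi_t=\max\Big\{\sum_{\tau\in I}g_\tau: I\subseteq\{s+1,\dots,t\}\text{ is $s$-light}\Big\}.$$
The sequence $g$ is nondecreasing, and $\Phi_t\le\Phi_{t-1}+g_t\le(c+2)g_t$. It remains to show that $g_t\le c$.

Present the request $(s,c+1,C_s)$, followed by $(t,g_t,\delta^s_t)$ in each period $t>s$. The optimal value of the requests up to period $t>s$ satisfies
$$\mathrm{OPT}_t\ge\max\{c+1,\Phi_t\}\ge(c+1)g_t.\tag{2}$$
ALG must accept the first request, since the sequence might stop there. While it holds that request, it can accept no other. If it removes that request in period $t$, it holds value at most $g_t$, and stopping the sequence contradicts $c$-competitiveness by (2). Thus ALG holds value $c+1$ throughout. Now (2) gives $(c+1)g_t\le c(c+1)$. □

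## 4 Competitive algorithms

### 4.1 A ladder algorithm

We now turn ladders into an algorithm for arbitrary inputs. The algorithm secures a valuable set $A$, the *anchor*, and collects efficient requests in a *reserve* $B$ beside it. It gives up the anchor when the reserve and the new requests together reach a *level* $a$, which rises along a ladder. When the capacity has grown by a large factor, the anchor and the reserve have become comparatively light. They are then stored as a *layer* on a stack, and the process restarts.

Fix $L\ge4$ and $R,G\ge1$, and put $K=4GL^2$. Let $w_{\max}\le\infty$ be a known bound on the weights. For each period $s$ with $(1-3/L)C_s<w_{\max}$, the algorithm is given an $(R,G)$-ladder $g^s$. For all other $s$, we put $g^s\equiv1$.

Let $F$ be the union of the layers on the stack. The knapsack contains $F\cup A\cup B$. The *height* of a layer is its weight plus the weight of all layers below it. In period $t$, a layer on the stack *blocks* a request $r$ if its height exceeds $C_t-w_r$. Let $X(r)$ be the union of the layers that block $r$. These layers form a top segment of the stack.

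**Algorithm 1: Ladder algorithm.** Start with an empty stack, $A=B=\emptyset$, $a=0$ and $s=1$. In each period $t$, do the following.

1. If $C_t>LC_s$, push $A\cup B$ as a new layer, and set $A=B=\emptyset$, $a=0$, $s=t$.
2. If $A\ne\emptyset$, set $a=v(A)\,g^s_t/G$.
3. Let $P$ consist of $B$ and all new requests $r$ with $v_r>K\,v(X(r))$.
4. Delete from $P$ all requests of efficiency at most $Ka/C_t$.
5. Execute the first case that applies.
   - (a) If $w(P)>C_t/L$, let $Q$ and $r$ be the prefix and the split item of $P$ for the bound $C_t/L$. If $v(Q)\ge v_r$, set $A=Q$. Otherwise, set $A=\{r\}$ and remove the layers that block $r$. In both cases, set $B=\emptyset$, $a=v(A)/G$, $s=t$.
   - (b) If $v(P)\ge a$, set $A=\emptyset$ and $B=P$.
   - (c) Otherwise, let $B$ be the prefix of $P$ for the bound $C_t-w(F)-w(A)$.

**Lemma 1** *After Step 2 and after Step 5 of each period $t$, the following hold.*

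- *(i) Every layer on the stack has height at most $2C_t/L$.*
- *(ii) $w(F)+w(A)\le C_s$ and $w(B)\le C_t/L$.*
- *(iii) $w(F\cup A\cup B)\le C_t$.*
- *(iv) If $A\neq\emptyset$, then $v(A)\ge a$. If $A=\emptyset$, then $v(B)\ge a$ and all requests in $B$ have efficiency above $Ka/C_t$.*

*Moreover, Step 5(c) is executed only if $A\ne\emptyset$.*

*Proof* The statements hold initially and remain true when $t$ increases. By (ii), a layer created in Step 1 has height at most $C_s+C_t/L\le2C_t/L$. Hence Step 1 preserves all four statements. Step 2 preserves them because $g^s_t\le G$.

In Step 5(a), either $w(F)+w(Q)\le3C_t/L\le C_t$, or the remaining layers weigh at most $C_t-w_r$. The new anchor is nonempty and has value $Ga\ge a$.

In Steps 5(b) and 5(c), we have $w(B)\le w(P)\le C_t/L$. Statement (iii) follows from (i) in Step 5(b) and from the choice of the bound in Step 5(c). Step 5(b) establishes (iv) directly. Finally, if $A=\emptyset$ before Step 3, then (iv) shows that $B$ survives Step 4 and that $v(P)\ge a$. So Step 5(c) requires $A\ne\emptyset$, and it preserves (iv). □

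**Theorem 2** *Suppose that all weights are at most $w_{\max}$ and that every period $s$ with $(1-3/L)C_s<w_{\max}$ has an $(R,G)$-ladder. Then Algorithm 1 is $c$-competitive with*
$$c=\frac{R+8GL^3}{(1-1/L)^2}.$$

*Proof* Divide the run into *phases*. A new phase begins whenever Step 1 pushes a layer or Step 5(a) chooses an anchor. Within a phase, $s$ and the stack do not change, and the level does not decrease.

We assign a *worth* $y$ to each phase. If the phase is ended by Step 5(a), then $y$ is its last level. Otherwise, $y$ is the value of $A\cup B$ at its end. By Lemma 1(iv), $y$ is at least every level of the phase. The value of a layer equals the worth of the phase that produced it. Let $Y$ be the total worth of all phases. We first compare $Y$ with ALG, and then OPT with $Y$.

An execution of Step 5(a) *eliminates* the phase that it ends, together with the phases whose layers it removes. Let $a$ be the old level, $X$ the union of the removed layers, and $A$ the new anchor. The set $Q\cup\{r\}$ weighs more than $C_t/L$ and has survived Step 4, so
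$$v(A)\ge\tfrac12v(Q\cup\{r\})\ge\frac{Ka}{2L}=2GLa.$$
By Lemma 1(i) and (ii), no request in the reserve is blocked. So if $X\ne\emptyset$, then $r$ is new, and Step 3 gives $v(A)>Kv(X)\ge2GLv(X)$. The eliminated worth $a+v(X)$ is therefore at most $v(A)/(GL)$. This is at most $1/L$ times the worth of the new phase. The phases that are never eliminated have total worth exactly ALG. Hence
$$Y\le\mathrm{ALG}+Y/L.\tag{3}$$

Now let $O$ be a feasible set. Every request belongs to one of the following five classes, and we bound the value of $O$ in each.

*Class 1: requests rejected in Step 3.* Each such request satisfies $v_r\le Kv(X(r))$. Suppose that a layer of height $p$ blocks two requests $r,r'\in O$ on their arrival, where $d_r\le d_{r'}$. Lemma 1(i) gives $2p\le C_{d_r}$, so
$$w_r+w_{r'}>C_{d_r}+C_{d_{r'}}-2p\ge C_{d_{r'}}.$$
This contradicts feasibility. Each layer is thus charged at most once, and the class contributes at most $KY$.

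*Class 2: requests deleted in Step 4.* In a phase with start $s$ and worth $y$, Step 4 is executed only when $C_s\le C_t\le LC_s$. The deleted requests have efficiency at most $Ky/C_s$, and those in $O$ weigh at most $LC_s$ in total. The class contributes at most $KLY$.

*Class 3: requests in $P$ when Step 5(a) is executed.* Scaling $O\cap P$ by $1/L$ gives a fractional packing of weight at most $C_t/L$. Hence
$$v(O\cap P)\le L\,v(Q\cup\{r\})\le2L\,v(A).$$
The new phase has worth at least $v(A)/G$, so the class contributes at most $2GLY$.

*Class 4: requests in $B$ when a layer is pushed or the run ends.* These contribute at most $Y$.

*Class 5: requests dropped in Step 5(c).* Fix a phase in which this happens, with start $s$, anchor $A$ and worth $y$. Put $b=v(A)/G$. Let $\tau$ be a period of the phase in which a nonempty set $Z_\tau$ is dropped. The level is then $a=bg^s_\tau$. The free space $f=C_\tau-w(F)-w(A)$ is an integer, and $f+1\ge\delta^s_\tau$ by Lemma 1(ii).

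The prefix and the split item together weigh at least $f+1$ and have value at most $v(P)<a$. No dropped request is more efficient than the split item. In view of Step 4, every $r\in Z_\tau$ therefore satisfies
$$\frac{Ka}{C_\tau}<\frac{v_r}{w_r}<\frac a{f+1}\le\frac a{\delta^s_\tau}.\tag{4}$$
In particular, $f<C_\tau/K$. This has two consequences. First,
$$w(A)>\Big(1-\frac1K-\frac2L\Big)C_\tau\ge\Big(1-\frac3L\Big)C_s\ge\frac{C_s}L .$$
So $A$ was not chosen as a prefix and is a single request. Thus $(1-3/L)C_s<w_{\max}$, and $g^s$ is an $(R,G)$-ladder. Second, $C_\tau-C_s\le f$ gives
$$(1-1/K)\,C_\tau<C_s.\tag{5}$$

Put $z_\tau=v(O\cap Z_\tau)/(bg^s_\tau)$. Then $0\le z_\tau\le1$, and (4) gives $w(O\cap Z_\tau)\ge z_\tau\delta^s_\tau$. Let $t$ be the last such period $\tau$. Since $O$ is feasible, $\sum_\tau z_\tau\delta^s_\tau\le C_t$.

By (5), the vector $(1-1/K)z$ is therefore a fractional packing of items with weights $\delta^s_\tau$ and values $g^s_\tau$ into capacity $C_s$. An optimal such packing consists of an $s$-light set and at most one fractional item. By (1), its value is at most $(R+1)g^s_t$. Hence
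$$\sum_\tau v(O\cap Z_\tau)\le\frac{R+1}{1-1/K}\,bg^s_t\le\frac{R+1}{1-1/L}\,y .$$

Adding the five classes and using $K+2GL+2\le KL$, we get
$$v(O)\le\frac{R+2KL}{1-1/L}\,Y.$$
Since $2KL=8GL^3$, the theorem follows from (3). □

### 4.2 Matching the lower bound

Theorem 2 gives a ratio close to $R$ only if $G$ is much smaller than $R$, whereas $R^*$ is defined with $G=R$. The next lemma shows that a small increase in $R$ allows a large decrease in $G$.

**Lemma 2** *If $g$ is an $(R,G)$-ladder for $s$ and $0<\theta<1$, then $(g_t^\theta)_t$ is an $(R/\theta,G^\theta)$-ladder for $s$.*

*Proof* Let $I\subseteq\{s+1,\dots,t\}$ be $s$-light, and let $S(x)$ be the sum of all $g_\tau$ with $\tau\in I$ and $g_\tau\le x$. Subsets of light sets are light. Applying (1) at the last index of this sum gives $S(x)\le R\min\{x,g_t\}$. Since $g_\tau^\theta=(1-\theta)\int_{g_\tau}^\infty g_\tau x^{\theta-2}\,dx$, we obtain
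$$\sum_{\tau\in I}g_\tau^\theta=(1-\theta)\int_0^\infty S(x)\,x^{\theta-2}\,dx\le(1-\theta)R\Big(\frac{g_t^\theta}{\theta}+\frac{g_t^\theta}{1-\theta}\Big)=\frac R\theta\,g_t^\theta .\qquad\square$$

**Theorem 3** *For every known nondecreasing capacity sequence and unrestricted weights, the optimal deterministic ratio lies between $\max\{1,R^*-2\}$ and $912R^*$. As $R^*\to\infty$, it equals*
$$\Big(1+O\Big(\frac{\log\log R^*}{\log R^*}\Big)\Big)R^*,$$
*uniformly over all capacity sequences.*

*Proof* Theorem 1 gives the lower bounds. Theorem 2 with $L=4$ and $R=G=R^*$ gives $912R^*$. For large $R^*$, put $L=\ln R^*$ and $\theta=1-4(\ln L)/L$. By Lemma 2, every period has an $(R^*/\theta,R^*/L^4)$-ladder. Theorem 2 then gives the ratio $(1/\theta+8/L)(1-1/L)^{-2}R^*$. □

### 4.3 A randomized algorithm

Thielen et al. (2016) compare their 3-competitive algorithm with the linear relaxation. For heavy items, this cannot give a constant ratio. With $C_t=kt$, the requests $(t,1,kt)$ have optimal value 1, but accepting a fraction $1/t$ of the $t$-th request gives more than $\ln T$. We therefore treat large requests as intervals.

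Call $r$ *small* if $w_r\le C_{d_r}/2$, and *large* otherwise. Number the large requests $1,2,\dots$ in order of arrival, breaking ties arbitrarily. Associate with request $i$ the interval
$$H_i=(C_{d_i}-w_i,\;C_{d_i}].$$
Let $f_i$ be the largest value of a subset of $\{1,\dots,i\}$ with pairwise disjoint intervals, and let $f_0=0$.

We maintain a list of large requests. If $f_i=f_{i-1}$, request $i$ is ignored. Otherwise, among the members of the list whose intervals meet $H_i$, we delete all but the earliest, and then we append $i$.

**Algorithm 2: Randomized algorithm.** Choose one of the following rules uniformly at random, and follow it in every period $t$.

1. Keep the prefix, for the bound $C_t$, of the current contents and the new small requests.
2. Keep the requests in odd positions of the list.
3. Keep the requests in even positions of the list.

**Theorem 4** *Algorithm 2 is 6-competitive for every nondecreasing capacity sequence and unrestricted weights. It needs no knowledge of $T$ or of future capacities.*

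*Proof* Let $O$ be feasible. For Rule 1, fix $\eta>0$ and consider only small requests of efficiency at least $\eta$. Let $n_t$ be their weight arriving in period $t$, let $x_t$ be their weight held after period $t$, and let $o_t$ be their weight in $O$ up to period $t$.

If such a request is dropped in period $t$, then the whole prefix has efficiency at least $\eta$ and weighs more than $C_t/2$. Hence
$$x_t\ge\min\{x_{t-1}+n_t,\;C_t/2\},\qquad o_t\le\min\{o_{t-1}+n_t,\;C_t\}.$$
By induction, $x_T\ge o_T/2$. Integrating over $\eta$ shows that Rule 1 earns at least half the value of the small requests in $O$.

Next, consider the list. The right endpoints are nondecreasing, so the requests $j<i$ whose intervals meet $H_i$ form a final segment of $1,\dots,i-1$. Thus deletions occur only at the end of the list, and no surviving member changes its position. Also, only neighbors in the list can have intersecting intervals. Rules 2 and 3 can therefore be followed online. They respect the capacity because each holds disjoint subintervals of $(0,C_t]$.

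Suppose that $i$ is appended directly after $j$, with $j=0$ if the list was empty. Since $f_i>f_{i-1}$, every set attaining $f_i$ contains $i$. If $j\ge1$ and $H_j$ meets $H_i$, such a set avoids $j,\dots,i-1$. Otherwise, nothing was deleted, and $f_j=f_{i-1}$. In both cases, $f_i\le f_j+v_i$. Summing along the final list shows that its value is at least the final value $f$ of the sequence $(f_i)$.

Finally, no point $p$ lies in the intervals of three large requests $h<i<j$ of $O$. Otherwise $w_h+w_i>p>C_{d_j}-w_j$, contradicting feasibility. Intervals that cover every point at most twice can be split into two families of disjoint intervals. So the large requests in $O$ have value at most $2f$. The three rules together thus earn at least $v(O)/2$. □

## 5 Constant increments

We now answer the question from the introduction.

**Theorem 5** *Let $C_t=kt$, let all weights be at most $Wk$ for a known $W\in\mathbb N^+\cup\{\infty\}$, and put $m=\min\{T,W\}$. As $m\to\infty$, the optimal deterministic ratio is*
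$$\Big(1+O\Big(\frac{\log\log m}{\log m}\Big)\Big)\sqrt{\frac{2m}{\log_2m}},$$
*uniformly in $k$, $T$ and $W$.*

The idea is as follows. In period $s+j$, a light set can contain about $s/j$ of the most recent periods. If a ladder grows by a factor $e^{\lambda/R}$ per period, then (1) is tight roughly when
$$\int_0^{1/x}e^{-\lambda y}\,dy=1,\tag{6}$$
where $x=jR/s$. Adding up these growth rates shows that the ladder must rise by a factor of about $2^{s/R^2}$. Equating this factor with $R$ gives $R^2\log_2R\approx s$.

To make this precise, let $\lambda(x)$ be the unique positive solution of (6) for $0<x<1$. Put $\lambda(0)=1$, and $\lambda(x)=0$ for $x\ge1$. Solving (6) for $x$ gives
$$x=\frac{-\lambda}{\ln(1-\lambda)}=\int_0^1(1-\lambda)^y\,dy.\tag{7}$$
Hence $\lambda(x)$ decreases continuously from 1 to 0 on $[0,1]$. Integrating the inverse function, we find
$$\int_0^1\lambda(x)\,dx=\int_0^1\!\!\int_0^1(1-\lambda)^y\,d\lambda\,dy=\int_0^1\frac{dy}{1+y}=\ln2 .$$
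By monotonicity, every $h>0$ satisfies
$$\sum_{i\ge1}\lambda(ih)\le\frac{\ln2}h\le\sum_{i\ge0}\lambda(ih).\tag{8}$$

*Proof of Theorem 5* Throughout, $m$ is large and $L=\ln m$. Note that $\delta^s_{s+j}=kj+1$.

*Lower bound.* In the first $m$ periods, the weight bound is no restriction. We may therefore apply Theorem 1 to the capacities $k,2k,\dots,mk$. Put
$$R=\Big\lfloor\sqrt{\frac{m\ln2}{L/2+4\ln L}}\Big\rfloor,\qquad s=m-\Big\lfloor\frac mR\Big\rfloor,\qquad n=\Big\lfloor\frac s{R+1}\Big\rfloor-1,\qquad\Delta=\lceil2R\ln L\rceil .$$
Then $s+n\le m$ and $R<\Delta<n/2$. Since $R$ has the claimed asymptotic form, it suffices to show that $s$ has no $(R,R)$-ladder.

For $1\le j\le n$, let
$$q_j=\min\Big\{\Delta,\Big\lfloor\frac s{j+1}\Big\rfloor\Big\}\ge R+1,\qquad\mu_j=\lambda(R/q_j),$$
and let $\mu_j=0$ for $j>n$. The sequence $(\mu_j)$ is nonincreasing. Define a comparison sequence by $u_j=1$ for $1\le j\le\Delta$ and
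$$u_j=u_{j-1}\,e^{\mu_{j+\Delta}/R}\qquad\text{for }\Delta<j\le n.$$
Let $\Delta\le j\le n$ and $0\le h<q_j$. Since $h<\Delta$, each step from $u_{j-h}$ to $u_j$ multiplies by at most $e^{\mu_j/R}$. By (6),
$$\sum_{h=0}^{q_j-1}u_{j-h}\ge u_j\sum_{h=0}^{q_j-1}e^{-\mu_jh/R}>u_j\int_0^{q_j}e^{-\mu_jy/R}\,dy=Ru_j.\tag{9}$$
The corresponding set $\{s+j-q_j+1,\dots,s+j\}$ is $s$-light, because $q_j(kj+1)\le ks$.

Suppose that $g$ is an $(R,R)$-ladder for $s$. Let $\kappa$ be the minimum of $g_{s+j}/u_j$ over $1\le j\le n$. If it were attained at some $j\ge\Delta$, then (1) and (9) would give
$$Rg_{s+j}\ge\kappa\sum_{h=0}^{q_j-1}u_{j-h}>\kappa Ru_j=Rg_{s+j}.$$
So it is attained at some $j<\Delta$, where $u_j=1$. Hence $\kappa\ge1$ and $u_n\le g_{s+n}\le R$.

We now estimate $u_n$ from below. By (7), the function $\lambda$ takes the value $1-1/L$ at the point $(1-1/L)/\ln L\ge R/\Delta$. Thus $\lambda(R/\Delta)\ge1-1/L$. For $j\le n$, we have $s/(j+1)\ge R+1$, so $\lfloor s/(j+1)\rfloor\ge\frac R{R+1}\cdot\frac s{j+1}$. The minimum of two numbers in $[0,1]$ is at least their product, and therefore
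$$\mu_j\ge\Big(1-\frac1L\Big)\lambda\Big(\frac{(j+1)(R+1)}s\Big).$$
Apply (8) with $h=(R+1)/s$. The terms with $i>n+1$ vanish, and those with $i\le2\Delta+1$ are at most 1 each. This gives
$$\ln u_n=\frac1R\sum_{j=2\Delta+1}^n\mu_j\ge\Big(1-\frac1L\Big)\Big(\frac{s\ln2}{R(R+1)}-\frac{2\Delta+2}R\Big).$$
In the last bracket, the first term is at least $(1-2/R)(L/2+4\ln L)$, and the second is at most $4\ln L+4/R$. So $\ln u_n\ge L/2-1$ for large $m$. Then $u_n\ge\sqrt m/e>R$, a contradiction.

*Upper bound.* We now put
$$M=\frac m{1-3/L},\qquad R=\sqrt{\frac{M\ln2}{L/2-7\ln L}},\qquad\ell=\Big\lceil\frac RL\Big\rceil,\qquad J=\Big\lceil\frac MR\Big\rceil>\ell .$$
With $w_{\max}=Wk$, Theorem 2 requires ladders only for periods $s\le M$. Define
$$D_j=\exp\Big(\frac1R\sum_{i=1}^j\lambda(iR/M)\Big),\qquad\gamma_j=\frac{\min\{\max\{j,\ell\},J\}}{\ell}\,D_j .$$
The sequence $(\gamma_j)$ is nondecreasing and at least 1. By (8), it is bounded by
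$$G:=\frac J\ell\,2^{M/R^2}=\frac J\ell\cdot\frac{\sqrt m}{L^7}=O\Big(\frac{\sqrt m}{L^5}\Big).$$
We claim that $g_{s+j}=\gamma_j$ is an $(R+\ell+1,G)$-ladder for every $s\le M$.

Subtracting $s$ from the elements of an $s$-light subset of $\{s+1,\dots,s+j\}$ gives a set $I\subseteq\{1,\dots,j\}$ with $\sum_{i\in I}i\le M$. The indices $i\le\ell$ contribute at most $\ell\gamma_j$ to $\sum_{i\in I}\gamma_i$. Let $I'$ be the set of the other indices. They satisfy $\gamma_i\le iD_i/\ell$. If $j\ge J$, then
$$\sum_{i\in I'}\gamma_i\le\frac{MD_j}\ell\le R\gamma_j.$$
If $\ell<j<J$, put $\mu=\lambda(jR/M)$, where $jR/M<1$. Since $\lambda$ is nonincreasing, $D_i\le D_je^{-\mu(j-i)/R}$ for $i\le j$. The coefficients $i/j$ for $i\in I'$ lie in $[0,1]$ and sum to at most $M/j$. Therefore, by (6),
$$\sum_{i\in I'}\frac{\gamma_i}{\gamma_j}\le\sum_{i\in I'}\frac ij\,e^{-\mu(j-i)/R}\le\sum_{h=0}^{\lfloor M/j\rfloor}e^{-\mu h/R}\le1+\int_0^{M/j}e^{-\mu y/R}\,dy=1+R .$$
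This proves the claim.

Since $R=\Theta(\sqrt{m/L})$, we have $\ell+1+8GL^3=O(R/L)$. Theorem 2 gives the ratio $(1+O(1/L))R$, which has the claimed form. □

In particular, for unrestricted weights the ratio is asymptotic to $\sqrt{2T/\log_2T}$. For any fixed $W$, it is bounded independently of $T$.

## 6 Extension to other capacity sequences

We first consider a capacity that does not grow.

**Theorem 6** *For $C_1=\dots=C_T\ge T$ and unrestricted weights, the optimal deterministic ratio is $(1+o(1))\,T/\ln T$ as $T\to\infty$.*

*Proof* By Theorem 3, it suffices to evaluate $R^*$. All $\delta^s_t$ equal 1, so every set is light. Put $R=T/(\ln T-\ln\ln T)$. Since $\sum_{h\ge0}e^{-h/R}\le R+1$, the sequence $g_{s+j}=e^{j/R}$ is an $(R+1,T/\ln T)$-ladder. Thus $R^*\le R+1$.

Conversely, take an $(R^*,R^*)$-ladder for $s=1$, and let $S_t=g_2+\dots+g_t$. By (1), $S_t\ge(1+1/R^*)S_{t-1}$ and $S_T\le(R^*)^2$. For large $T$, we have $\lceil R^*\rceil+1\le T$ and $S_{\lceil R^*\rceil+1}\ge R^*$. Hence
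$$(T-R^*-2)\ln(1+1/R^*)\le\ln R^*\le\ln T.$$
Since $\ln(1+1/R^*)\ge1/(R^*+1)$, this gives $R^*\ge(1-o(1))\,T/\ln T$. □

The instance in Theorem 1 has at most one request per period. Theorem 6 therefore also holds for the classical removable knapsack problem with at most $T$ items arriving one at a time.

For general capacities, the order of the ratio can be read off from the stretches of slow growth. Let $\rho$ be the largest integer $q\ge1$ for which some period $s$ satisfies
$$t:=s+\lceil q\ln q\rceil\le T\qquad\text{and}\qquad C_t-C_s+1\le C_s/q .$$
The value $q=1$ always qualifies.

**Theorem 7** *For every known nondecreasing capacity sequence and unrestricted weights, the optimal deterministic ratio is $\Theta(\rho)$, with absolute constants.*

*Proof* By Theorem 3, it suffices to show that $\rho/e<R^*\le2\rho+2$.

Suppose that $R^*\le\rho/e$. Let $s$ be a period that qualifies for $q=\rho$, and take an $(R^*,R^*)$-ladder for $s$. The $\lceil\rho\ln\rho\rceil$ periods after $s$ contain $\lfloor\ln\rho\rfloor$ disjoint blocks of $\rho$ consecutive periods, and each block is $s$-light. By (1), the ladder grows by a factor of at least $\rho/R^*\ge e$ within each block. Thus $R^*\ge e^{\lfloor\ln\rho\rfloor}>\rho/e$, a contradiction.

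For the upper bound, put $q=\rho+1$ and $n=\lceil q\ln q\rceil$. For any $s$, let
$$g_{s+j}=e^{(\min\{j,n\}-1)/q}\le q.$$
Every period $\tau\ge s+n$ has $\delta^s_\tau>C_s/q$, so a light set contains at most $q-1$ such periods. The earlier periods contribute a geometric sum of at most $(q+1)g_t$ to (1). Hence $g$ is a $(2q,q)$-ladder. □

**Corollary 1** *Let $C_1\le C_2\le\cdots$ be a known unbounded sequence of capacities, and let the weights be unrestricted. The optimal deterministic ratio is bounded over all horizons $T$ if and only if there is a $D$ with $C_{t+D}\ge2C_t$ for all $t$.*

*Proof* If such a $D$ exists, no $q$ with $q\ln q\ge D$ qualifies, so $\rho$ is bounded. Conversely, suppose that $\rho<q$ for all horizons, and put $n=\lceil q\ln q\rceil$. Whenever $C_s\ge2q$, we have
$$C_{s+n}>\Big(1+\frac1q\Big)C_s-1\ge\Big(1+\frac1{2q}\Big)C_s,$$
so $C_{s+2qn}\ge2C_s$. Since the sequence is unbounded, increasing $D$ covers the finitely many remaining periods. □

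## 7 Conclusion and future research

With removable items, the weight limit in the online knapsack problem with incremental capacity can be raised from $k$ to $Wk$. The optimal deterministic ratio is then asymptotic to $\sqrt{2m/\log_2m}$, where $m=\min\{T,W\}$. For unrestricted weights, steady growth thus reduces the ratio from order $T/\log T$ to the square root of that order, and randomization makes it constant.

The best randomized ratio for growing capacity remains open. In particular, we do not know whether the ratio 2, which is achievable for fixed capacity, can be retained. It would also be interesting to know how removal costs change the leading constant in Theorem 5.
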